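# When does Fréchet regression on Bures–Wasserstein manifolds contain the linear model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which covariate distributions make global Fréchet regression correctly specified for all covariance-matrix responses that have a fixed correlation matrix and standard deviations linear in the covariates. For bounded covariates we give a necessary and sufficient criterion. When it holds, the Fréchet objective automatically has a unique minimizer with quadratic growth. When it fails, the estimator can be inconsistent even without noise. The criterion fails whenever the covariates split into two independent groups. The uniform distribution on a convex body satisfies it for every correlation matrix if and only if the body is a simplex. For commuting responses of any size $d\ge2$, the uniform distribution on a ball in $\mathbb R^p$ satisfies it if and only if $p=1$ or $p\ge4$. This threshold comes from a sharp inequality for the weighted Procrustes problem.

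*Some key words:* Covariate design; Model specification; Optimal transport; Procrustes problem; Signed barycentre.

## 1. Introduction

Global Fréchet regression (Petersen & Müller, 2019) extends least squares to responses in a metric space by minimizing a weighted average of squared distances. For covariance matrices under the Bures–Wasserstein metric, Xu & Li (2025a) developed a test of overall association, and Xu & Li (2025b) developed a test of partial effects. Both tests assume that the weighted minimizer equals the conditional Fréchet mean. Both papers interpret this assumption through commuting responses, for which it implies a linear model for the matrix square roots.

The converse is not automatic. Commuting matrices lie in a flat part of the manifold, but the objective is minimized over the whole curved manifold, and some weights are negative. Xu & Li (2025b, Proposition 1) verify the converse for one single-index example with covariates uniform on a cube, under a restriction on the slope. Their proof suggests a question: for which covariate distributions is no restriction on the slope needed? We call such distributions faithful. In Euclidean regression every design has this property.

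Several papers study barycentres with signed weights. Tornabene et al. (2025), Jacobs & Zhou (2026) and Gallouët et al. (2026) treat existence, duality and computation in Wasserstein space. On the Bures–Wasserstein manifold, Nguyen & Uribe (2026) prove existence under a spectral dominance condition, and uniqueness within a small ball containing the data. These results concern given weights and responses. Closest to our question, Fan & Müller (2021) show that global regression recovers distributions lying along one geodesic, which corresponds to a scalar covariate without noise. We know of no earlier characterization of designs with several covariates.

In this paper, we reduce faithfulness to a positivity property of the least-squares projection. We then decide that property for the following designs.

| Covariate distribution | Faithful? |
|---|---|
| Scalar, or Dirichlet on a simplex | For every correlation matrix |
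| Convex hull of the support is not a simplex | Not when some correlation is close enough to $\pm1$ |
| Two independent groups of covariates | For no correlation matrix |
| Uniform on a ball in $\mathbb R^p$, $p\ge2$ | For commuting responses, if and only if $p\ge4$ |
| Uniform on a sphere in $\mathbb R^p$, $p\ge2$ | For commuting responses, if and only if $p\ge6$ |

Our starting point is the homogeneous, monotone gap function in the proof of Proposition 1 of Xu & Li (2025b). We use its concavity and prove a sharp bound on its Hessian. As a by-product, we verify the assumptions of that paper for its non-commutative example, which was left open there.

We write $\mathbb S^d$, $\mathbb S^d_+$ and $\mathbb S^d_{++}$ for the symmetric, positive semidefinite and positive definite $d\times d$ matrices, and always take $d\ge2$. The set of correlation matrices is $\mathcal C^d\subset\mathbb S_+^d$. The diagonal matrix with diagonal $a$ is $D_a$, and $s\odot a$ is the entrywise product. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$.

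## 2. Linear models on the Bures–Wasserstein manifold

### 2.1. General formulation

For $d\times d$ matrices $L_1,L_2$, the Bures–Wasserstein distance satisfies (Bhatia et al., 2019)
$$
W^2(L_1L_1^\top,L_2L_2^\top)=\|L_1\|_{\rm F}^2+\|L_2\|_{\rm F}^2-2\|L_1^\top L_2\|_*. \tag{1}
$$
A *design* is the law $P$ of a vector $X\in\mathbb R^p$ with compact support, mean $\mu$ and nonsingular covariance $\Sigma$. Let $K$ be the convex hull of its support, and set
$$
w(x,X)=1+(x-\mu)^\top\Sigma^{-1}(X-\mu),\qquad \Pi g(x)=E\{w(x,X)g(X)\}.
$$
Thus $\Pi$ is the orthogonal projection of $L_2(P)$ onto the affine functions.

For a response $Q\in\mathbb S_{++}^d$, the conditional Fréchet mean $Q^*(x)$ minimizes $E\{W^2(S,Q)\mid X=x\}$ over $S$. The Fréchet regression model states that, for $x\in\operatorname{supp}P$, it also minimizes
$$
F(x,S)=E\{w(x,X)W^2(S,Q)\}.
$$
The estimator minimizes $F_n(x,\cdot)$, the same objective under the empirical law of $n$ independent observations.

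### 2.2. Faithful designs

Fix a positive definite $\Gamma\in\mathcal C^d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues and put $\rho(\Gamma)=\max_{k\ne l}|\Gamma_{kl}|$. A *linear scale model* is
$$
Q=D_{\sigma(X,\omega)}\,\Gamma\,D_{\sigma(X,\omega)}. \tag{2}
$$
Here the noise $\omega$ is independent of $X$, the map $\sigma(\cdot,\omega)$ is affine, and $m\le\sigma_k\le M$ on $K$ for some constants $0<m\le M$. This allows additive noise, multiplicative noise and random slopes. Up to a fixed rotation, $\Gamma=I_d$ is the commuting case.

Write $\bar\sigma(x)=E\sigma(x,\omega)$. By Lemma 1 below, the conditional Fréchet mean is
$$
Q^*(x)=D_{\bar\sigma(x)}\Gamma D_{\bar\sigma(x)}.
$$
The same lemma shows that $\mathcal F_\Gamma=\{D_s\Gamma D_s:s\in[0,\infty)^d\}$, which contains every response, is isometric to a Euclidean orthant.

**Definition 1.** A design $P$ is *$\Gamma$-faithful* if $Q^*(x)$ minimizes $F(x,\cdot)$ over $\mathbb S_{++}^d$ for every model (2) and every $x\in\operatorname{supp}P$.

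Faithfulness is invariant under invertible affine transformations of $X$.

### 2.3. The Procrustes gap

For $C\in\mathcal C^d$, choose unit vectors $u_1,\dots,u_d$ and $v_1,\dots,v_d$ in $\mathbb R^d$ with Gram matrices $C$ and $\Gamma$. For $a\in[0,\infty)^d$, define
$$
G_C(a)=\sum_k a_k-\Big\|\sum_k a_ku_kv_k^\top\Big\|_*
=\min_{O^\top O=I_d}\frac12\sum_k a_k\|Ou_k-v_k\|^2. \tag{3}
$$

**Lemma 1.** *(i) The function $G_C$ is nonnegative, concave, positively homogeneous, superadditive and coordinatewise nondecreasing. It is continuous in $(C,a)$. For $a\in(0,\infty)^d$, we have $G_C(a)=0$ if and only if $C=\Gamma$.*

*(ii) For $s,\sigma\in[0,\infty)^d$,*
$$
W^2(D_sCD_s,D_\sigma\Gamma D_\sigma)=\|s-\sigma\|^2+2G_C(s\odot\sigma).
$$

*(iii) Label the coordinates so that $|\Gamma_{12}|=\rho(\Gamma)$. For each $\gamma\in(-\rho(\Gamma),1]$ there is a positive definite $C$ such that*
$$
G_C(a,b,0,\dots,0)=g_\gamma(a,b):=a+b-(a^2+b^2+2\gamma ab)^{1/2}.
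$$
*When $\Gamma=I_2$, this identity holds with $\gamma=(1-C_{12}^2)^{1/2}$.*

Every $S\in\mathbb S^d_+$ has the form $D_sCD_s$. Since $\Pi$ reproduces affine functions, part (ii) gives, under (2) and for $x\in K$,
$$
F(x,S)-F\{x,Q^*(x)\}=\|s-\bar\sigma(x)\|^2+2E_\omega\,\Pi\big[G_C\{s\odot\sigma(\cdot,\omega)\}\big](x). \tag{4}
$$

### 2.4. Two examples

Take $\Gamma=I_2$ and no noise, and let $S_t$ be the correlation matrix with off-diagonal entry $t$. At a point $x$ with $\sigma(x)=(1,1)$, equation (4) and Lemma 1(iii) give
$$
F(x,S_t)-F(x,I_2)=t^2\,\Pi\Big(\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\Big)(x)+O(t^4). \tag{5}
$$

**Example 1 (spurious correlation).** Let $X=(Y,Z)$ consist of independent fair Bernoulli variables, and let $Q=\operatorname{diag}(1+6Y,1+6Z)^2$. At $x=(0,0)$ the four cells have weights $3,1,1,-1$. The coefficient of $t^2$ in (5) is therefore
$$
\tfrac14\big(\tfrac32+\tfrac78+\tfrac78-\tfrac72\big)=-\tfrac1{16}.
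$$
The true value $I_2$ is a saddle point. No minimizer is diagonal, although every response is.

**Example 2 (spurious partial effect).** Let $Y$ be uniform on $[-1,1]$ and let $Z=Y^2+e$, where $e$ is independent of $Y$ with mean zero, variance $4/45$ and support $[-3,3]$. Take $Q=\operatorname{diag}(1+0.8Y,1-0.8Y)^2$, a function of $Y$ alone. Since $\operatorname{var}(Y^2)=4/45$, we have $\Pi(Y^2)(0,3)=5/3$. The coefficient in (5) at $x=(0,3)$ is $(1-16/15)/2<0$.

Regression on $(Y,Z)$ thus misses $I_2$ at this point, whereas regression on $Y$ recovers it, by Theorems 1 and 2 below. The full and reduced fits compared by the statistic of Xu & Li (2025b) have different population targets, although $Z$ has no effect.

## 3. Characterization of faithful designs

### 3.1. A criterion

**Theorem 1.** *A design $P$ is $\Gamma$-faithful if and only if*
$$
\Pi(G_C\circ a)\ge0\ \text{ on }K\quad\text{for all }C\in\mathcal C^d\text{ and all affine }a:K\to[0,\infty)^d. \tag{6}
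$$

*(i) If (6) holds, every model (2) satisfies*
$$
F(x,S)-F\{x,Q^*(x)\}\ge\theta\,W^2\{S,Q^*(x)\}\qquad(x\in K,\ S\in\mathbb S^d_+), \tag{7}
$$
*where $\theta=m/(M\bar w)$ and $\bar w=\max_{K\times K}w$.*

*(ii) If (6) fails, there is a noiseless model (2) with the following property. For every $x$ in a set of positive probability, almost surely, the minimizers of $F_n(x,\cdot)$ over $\mathbb S^d_+$ are eventually bounded away from $\mathcal F_\Gamma$.*

*Remark 1.* Inequality (7) gives Assumptions 1–5 of Xu & Li (2025b). The first two are tail and eigenvalue bounds, which hold by construction. The others require correct specification, a well-separated minimizer and a uniformly positive Hessian. Choosing factors with $\|L_1-L_2\|_{\rm F}=W$ and writing $L_1L_1^\top-L_2L_2^\top=(L_1-L_2)L_1^\top+L_2(L_1-L_2)^\top$ gives
$$
W^2(S,Q^*)\ge\frac{\|S-Q^*\|_{\rm F}^2}{4(\|Q^*\|_{\rm op}+\|S-Q^*\|_{\rm F})}.
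$$
So (7) implies all three, with $\alpha_F=2$ and $C_F=1$ in their notation.

*Remark 2.* Gradient descent can hide the failure in (ii). For diagonal responses, Algorithm 1 of Xu & Li (2025b), started at $I_d$ with unit step size, moves in one step to the square of the least-squares fit of $Q^{1/2}$. If that fit is positive definite, the gradient vanishes there, whether or not the point is a minimizer.

*Remark 3.* Some structure on the noise is necessary. Suppose that $d=2$ and that $w(x,X)<0$ with positive probability. Put $\sigma=(1,1)$ on that event, and otherwise let $\sigma$ be $(2-\epsilon,\epsilon)$ or $(\epsilon,2-\epsilon)$ with equal probability. Then $Q^*\equiv\Gamma$. However, for $C\neq\Gamma$ and $\epsilon\to0$,
$$
F(x,C)-F(x,\Gamma)\to2G_C(1,1)\,E\min\{w(x,X),0\}<0.
$$

### 3.2. Simplices and independent covariates

**Theorem 2.** *(i) If $p=1$, every design is $\Gamma$-faithful for every $\Gamma$.*

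*(ii) Every Dirichlet distribution on a simplex in $\mathbb R^p$ is $\Gamma$-faithful for every $\Gamma$.*

*(iii) If $P$ is $\Gamma_j$-faithful for a sequence with $\rho(\Gamma_j)\to1$, then $K$ is a simplex.*

*In particular, the uniform distribution on a convex body is faithful for every $\Gamma$ if and only if the body is a simplex.*

The noiseless case of (i) is the geodesic recovery property of Fan & Müller (2021). We include a short proof because (ii) builds on it.

Independent covariates, as under randomization, are usually the most favourable setting for partial effects. They never give a faithful design.

**Theorem 3.** *Suppose that $X=(Y,Z)$, where $Y$ and $Z$ are independent and each has dimension at least one. Then the design is not $\Gamma$-faithful for any $\Gamma$.*

Beyond our standing assumptions of bounded support and nonsingular covariance, nothing is required of the two marginal laws.

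### 3.3. A sharp threshold for spherical designs

For real $N>p$, let $P_{p,N}$ have density proportional to $(1-\|x\|^2)^{(N-p-2)/2}$ on the unit ball of $\mathbb R^p$. Let $P_{p,p}$ be uniform on the unit sphere. These laws have covariance $I_p/N$, and $P_{p,p+2}$ is uniform on the ball.

For positive definite $C$, the function $G_C$ is smooth on $(0,\infty)^d$. Let $c(\Gamma)$ be the smallest constant $c\ge0$ such that
$$
-\nabla^2G_C(a)\preceq c\,\operatorname{diag}\Big\{\frac{\partial_1G_C(a)}{a_1},\dots,\frac{\partial_dG_C(a)}{a_d}\Big\} \tag{8}
$$
for all such $C$ and $a$. Inequality (8) bounds the curvature of the optimal value in (3), as a function of the weights, by the squared residuals.

**Theorem 4.** *For $p\ge2$, the design $P_{p,N}$ is $\Gamma$-faithful if and only if $N\ge1+2c(\Gamma)$.*

**Theorem 5.** *For every positive definite correlation matrix $\Gamma$,*
$$
1+\Big\{\frac{2}{1-\rho(\Gamma)}\Big\}^{1/2}\le c(\Gamma)\le1+\Big(\frac{\lambda_1+\lambda_2}{\lambda_d}\Big)^{1/2}.
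$$

The bounds coincide when $d=2$ and when $\Gamma=I_d$. In particular, $c(I_d)=1+\sqrt2$ for every $d$.

**Corollary 1.** *Let $p\ge2$.*

*(i) For commuting responses, $P_{p,N}$ is faithful if and only if $N\ge3+2\sqrt2$. The uniform ball is therefore faithful exactly when $p\ge4$, and the uniform sphere exactly when $p\ge6$.*

*(ii) For $d=2$, the design $P_{p,N}$ is $\Gamma$-faithful if and only if $N\ge3+\{8/(1-|\Gamma_{12}|)\}^{1/2}$.*

*(iii) For any $\Gamma$, the uniform ball is $\Gamma$-faithful whenever $p\ge1+2\{(\lambda_1+\lambda_2)/\lambda_d\}^{1/2}$.*

*Remark 4.* To see where the threshold comes from, take $N$ to be an integer, so that $P_{p,N}$ is a marginal of the uniform law on the sphere in $\mathbb R^N$. Stereographic projection from the prediction point turns the $a_k$, up to a common factor, into positive quadratics on $\mathbb R^{N-1}$. The Laplacian of their gap has a positive term of relative size $2(N-1)$, from monotonicity, and a negative term of relative size at most $4c(\Gamma)$, from concavity. Faithfulness holds exactly when the first always dominates.

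*Remark 5.* Two questions remain open. We have not evaluated $c(\Gamma)$ for general $\Gamma$ when $d\ge3$. Nor have we listed all convex bodies whose uniform law is faithful for one fixed $\Gamma$.

## 4. Application to covariates on a cube

By Theorem 3, the uniform distribution on $[-1,1]^p$ is not faithful when $p\ge2$, so some restriction on the model is needed. Positivity on a larger cube is enough, with an enlargement that does not depend on $p$, $d$ or $\Gamma$.

**Proposition 1.** *Let $X$ be uniform on $[-1,1]^p$ and independent of $\omega$. Let $Q=T(X,\omega)\Gamma T(X,\omega)$, where $T(\cdot,\omega)$ is an affine map into $\mathbb S^d$ with $mI_d\preceq T\preceq MI_d$ on $[-5/3,5/3]^p$ and $m>0$. Suppose that $T(x',\omega)$ commutes with $\bar T(x)=ET(x,\omega)$ for all $x,x',\omega$. Then $Q^*(x)=\bar T(x)\Gamma\bar T(x)$, and (7) holds with $\theta=m/M$.*

Both simulation designs of Xu & Li (2025b) have this form with $\Gamma=I_d$. In their notation, Example 1 has $T=UVf(X;\delta_z)U^\top$ with $U$ held fixed. Their non-commutative Example 2 has $T=UVU^\top g(X;\delta_z)$ and $\bar T=g$. The commutation condition holds there because $g$ is scalar on each block of $U$.

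On the enlarged cube, the diagonal entries of $f$ and $g$ are at least $2-\frac53(0.2+2|\delta_z|)$. By Remark 1, all five of their assumptions hold in both examples whenever $|\delta_z|<1/2$. This doubles the range proved for their first example and supplies the missing verification for the second.

# Supplementary material

## A. Proof of Lemma 1

The two expressions in (3) agree because $\|A\|_*=\max_O\operatorname{tr}(OA)$. The second is a minimum of linear functions with nonnegative coefficients, which gives the first five properties in (i). Continuity follows on taking $u_k=C^{1/2}e_k$. For positive $a$, the minimum vanishes exactly when an orthogonal map sends every $u_k$ to $v_k$, that is, when $C=\Gamma$.

Part (ii) is (1) with $L_1=D_sC^{1/2}$ and $L_2=D_\sigma\Gamma^{1/2}$.

For (iii), the matrix $au_1v_1^\top+bu_2v_2^\top$ has rank at most two. Its two leading singular values have sum of squares $a^2+b^2+2abC_{12}\Gamma_{12}$ and product $ab\{(1-C_{12}^2)(1-\Gamma_{12}^2)\}^{1/2}$. The identity therefore holds with
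$$
\gamma=C_{12}\Gamma_{12}+\{(1-C_{12}^2)(1-\Gamma_{12}^2)\}^{1/2}.
$$
This equals $1$ at $C_{12}=\Gamma_{12}$ and tends to $-\rho(\Gamma)$ at one end of $(-1,1)$, so it takes every value in $(-\rho(\Gamma),1]$. Set the other off-diagonal entries of $C$ to zero. ∎

## B. Proof of Theorem 1

**Sufficiency and part (i).** Assume (6). Fix $x\in K$, $S=D_sCD_s$ and $\omega$. Write $G=G_C$, $w=w(x,\cdot)$ and $t=m/\bar w$. Both
$$
a=s\odot\sigma(\cdot,\omega)\quad\text{and}\quad a'=a-tws
$$
are affine and nonnegative on $K$.

Where $w\ge0$, superadditivity and homogeneity give $G(a)\ge G(a')+twG(s)$. Where $w<0$, they give $G(a')\ge G(a)+t|w|G(s)$. In both cases,
$$
wG(a)\ge wG(a')+tw^2G(s).
$$
Take expectations over $X$, apply (6) to $a'$, and use $Ew^2\ge(Ew)^2=1$. With monotonicity, this yields
$$
\Pi(G\circ a)(x)\ge tG(s)\ge(t/M)\,G\{s\odot\bar\sigma(x)\}.
$$
Since $\theta=t/M\le1$, equation (4) and Lemma 1(ii) give (7). In particular, $P$ is faithful.

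**Necessity.** Suppose that $\Pi(G_C\circ a)(x)<0$ for some $x\in K$. The projection is affine, so we may take $x\in\operatorname{supp}P$. By continuity, we may take $C$ positive definite and $a$ strictly positive on $K$.

Define a noiseless model by $\sigma_k=a_k/a_k(x)^{1/2}$, and put $s=\sigma(x)$. Then $s\odot\sigma=a$, so (4) gives
$$
F(x,D_sCD_s)<F\{x,Q^*(x)\}. \tag{9}
$$
Hence $P$ is not faithful.

**Part (ii).** With the model and $D_sCD_s$ fixed, (9) persists in a neighbourhood of $x$ in $K$, and this neighbourhood has positive probability. Fix any point in it, again denoted by $x$. By (4), $Q^*(x)$ minimizes $F(x,\cdot)$ over the closed set $\mathcal F_\Gamma$. So no minimizer over $\mathbb S_+^d$ belongs to $\mathcal F_\Gamma$.

Almost surely, the empirical weights converge uniformly on $K$. The responses are bounded, so (1) gives
$$
F_n(x,S)-F_n(x,0)\ge\operatorname{tr}S-c_0(\operatorname{tr}S)^{1/2}
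$$
for a constant $c_0$ and all large $n$. Minimizers therefore exist and lie in a fixed compact set. By the uniform law of large numbers for continuous functions on compact sets, $F_n(x,\cdot)\to F(x,\cdot)$ locally uniformly, almost surely. Every limit point of empirical minimizers thus minimizes $F(x,\cdot)$ and lies outside $\mathcal F_\Gamma$. Compactness gives the claim. ∎

## C. Proof of Theorem 2

For (i) and (ii), it suffices to show that $\Pi g\ge0$ at the extreme points of $K$ for every continuous concave $g\ge0$.

**Part (i).** Let $K=[l,u]$. The residual $f=g-\Pi g$ is concave and orthogonal to affine functions. If $f(l)>0$, then $\{f\ge0\}=[l,t]$ for some $t>l$. The function $(t-x)f(x)$ is then nonnegative on $K$ and positive near $l\in\operatorname{supp}P$, which contradicts orthogonality. Hence $\Pi g(l)\ge g(l)\ge0$. The other endpoint is symmetric.

**Part (ii).** Write $X=\sum_{j=0}^p\pi_jx_j$, where $\pi$ is Dirichlet and the $x_j$ are the vertices. Put $B=1-\pi_0$ and $\xi=\sum_{j\ge1}\pi_jx_j/B$. Then $B$ and $\xi$ are independent, and $X=x_0+B(\xi-x_0)$.

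Let $w_B$ be the weight function of the scalar design $B$. The variable $w_B(0,B)$ is affine in $X$, has mean one, and satisfies $E\{w_B(0,B)X\}=x_0$. These properties characterize $w(x_0,X)$. Therefore
$$
\Pi g(x_0)=E_\xi E_B\big[w_B(0,B)\,g\{x_0+B(\xi-x_0)\}\big]\ge0,
$$
by the argument for (i) on each segment. The same holds at every vertex.

**Part (iii).** As $\gamma\to-1$, we have $g_\gamma(a,b)\to2\min(a,b)$. Lemma 1(iii) and (6) therefore give
$$
\Pi\{\min(a,b)\}\ge0\ \text{ on }K \tag{10}
$$
for all real affine functions $a,b$ that are nonnegative on $K$.

Let $x\ne x'$ be exposed points of $K$. Both lie in $\operatorname{supp}P$. We claim that $w(x,x')\le0$, and suppose otherwise. Choose affine $a,a'\ge0$ that vanish on $K$ only at $x$ and $x'$, respectively, and put $\ell=\epsilon-a'$.

For small $\epsilon>0$, we have $w(x,\cdot)>0$ and $a\ge\epsilon$ on the cap $K\cap\{\ell\ge0\}$. Thus $b=a-\ell$ is nonnegative on $K$, and $\min(a,b)=a-\ell_+$. Since $\Pi a(x)=0$,
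$$
\Pi\{\min(a,b)\}(x)=-E\{w(x,X)\ell_+(X)\}<0.
$$
This contradicts (10) and proves the claim.

Write $\vec x=(1,x^\top)^\top$. Then $w(x,x')=\vec x^\top(E\vec X\vec X^\top)^{-1}\vec x'$ is an inner product of $\vec x$ and $\vec x'$. Suppose that $\sum_i\beta_i\vec x_i=0$ for finitely many distinct exposed points, and put
$$
z=\sum_{\beta_i>0}\beta_i\vec x_i=\sum_{\beta_j<0}|\beta_j|\vec x_j.
$$
By the claim, $z$ has nonpositive squared length, so $z=0$. Its first coordinate then shows that all $\beta_i$ vanish.

Hence $K$ has at most $p+1$ exposed points. The exposed points are dense in the extreme points (Rockafellar, 1970, Theorem 18.6), and $K$ has nonempty interior. So $K$ is a simplex. ∎

## D. Proof of Theorem 3

Suppose that the design is faithful. Let $a\ge0$ and $b>0$ be affine on $K$. As $\gamma\uparrow1$, we have $g_\gamma(a,b)/(1-\gamma)\to ab/(a+b)$ uniformly on $K$. Hence $\Pi\{ab/(a+b)\}\ge0$ on $K$.

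Replace $a$ by $\epsilon a$ and use
$$
\frac{\epsilon ab}{\epsilon a+b}=\epsilon a-\frac{\epsilon^2a^2}{\epsilon a+b}.
$$
Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ gives
$$
\Pi(a^2/b)(x)\le0\quad\text{whenever }x\in K\text{ and }a(x)=0. \tag{11}
$$

Standardize $Y$ and $Z$ to have mean zero and identity covariance. By independence, $K=K_Y\times K_Z$ and $w\{(y,z),X\}=1+y^\top Y+z^\top Z$.

Apply Lemma 2(i) of Section H to $Y$, obtaining $y\in K_Y$ and $a=1-\eta^\top Y$. Apply Lemma 2(ii) to $Z$ with $r\in(0,1)$, obtaining $z\in K_Z$ and $b=1-\zeta^\top Z$. Then $a$ vanishes at $x=(y,z)$, while
$$
\begin{aligned}
\Pi(a^2/b)(x)&=E\{(1+y^\top Y)a^2\}E(1/b)+E(a^2)E(z^\top Z/b)\\
&\ge\{\|\eta\|^2-1+r(1+\|\eta\|^2)\}E(1/b).
\end{aligned}
$$
Since $\eta\ne0$ does not depend on $r$, this is positive for $r$ close to one. That contradicts (11). ∎

## E. Proof of Theorem 4

### E.1. A change of variables

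Put $\nu=N-1$. A change of variables in the density shows that
$$
X=(X_1,(1-X_1^2)^{1/2}\xi),
$$
where $\xi\sim P_{p-1,\nu}$ is independent of $X_1$, and $|X_1|<1$ almost surely. For smooth $f$ on the closed unit ball,
$$
(\nu-1)E\{\xi f(\xi)\}=E\{(I-\xi\xi^\top)\nabla f(\xi)\}. \tag{12}
$$
Indeed, if $\phi$ is the density of $\xi$, then $\operatorname{div}\{(I-\xi\xi^\top)\phi\}=-(\nu-1)\xi\phi$. The radial flux $(1-\|\xi\|^2)\xi\phi$ tends to zero at the boundary, so integration by parts gives (12). The case $N=p$ follows by letting $N\downarrow p$.

By rotational invariance, and because projections are affine, it suffices to check (6) at $x=e_1$. There $w(e_1,X)=1+NX_1$. Write
$$
a_k(X)=\alpha_k(1+X_1)+\beta_k(1-X_1)+2b_k^\top(X_2,\dots,X_p)^\top.
$$
This function is nonnegative on the ball exactly when $\alpha_k,\beta_k\ge0$ and $\|b_k\|^2\le\alpha_k\beta_k$. It is strictly positive exactly when these inequalities are strict.

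Write $G=G_C$ and define
$$
r(t)=\Big(\frac{1+t}{1-t}\Big)^{1/2},\qquad q_k(r,\xi)=\alpha_kr^2+2r\,b_k^\top\xi+\beta_k,\qquad\psi(r)=EG\{q(r,\xi)\}.
$$
Then $a(X)=(1-X_1)\,q\{r(X_1),\xi\}$. Homogeneity and $EX_1^2=1/N$ give
$$
\Pi(G\circ a)(e_1)=E\big[(1+NX_1)(1-X_1)\psi\{r(X_1)\}\big],\qquad E\{(1+NX_1)(1-X_1)\}=0. \tag{13}
$$
Below, $G_k$ and $G_{kl}$ denote partial derivatives.

### E.2. Sufficiency

Assume that $\nu\ge2c(\Gamma)$. By continuity, we may take $C$ positive definite and $a$ strictly positive. Then $q$ is positive for all $r\ge0$ and $\|\xi\|\le1$, so $\psi$ is smooth. With $y_k=\alpha_kr+b_k^\top\xi$,
$$
\psi'=2E\sum_kG_ky_k,\qquad\psi''=2E\sum_kG_k\alpha_k+4E\sum_{k,l}G_{kl}y_ky_l.
$$
Applying (12) to $f=G_k\{q(r,\cdot)\}$ gives
$$
(\nu-1)E(G_k\,b_k^\top\xi)=2rE\sum_lG_{kl}\,b_k^\top(I-\xi\xi^\top)b_l.
$$
Consequently,
$$
\psi''+\frac{\nu-1}{r}\psi'=2\nu E\sum_kG_k\alpha_k+4E\sum_{k,l}G_{kl}J_{kl},
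$$
where $J_{kl}=y_ky_l+b_k^\top(I-\xi\xi^\top)b_l$. The matrix $J$ is positive semidefinite, and
$$
J_{kk}=\alpha_k^2r^2+2\alpha_kr\,b_k^\top\xi+\|b_k\|^2\le\alpha_kq_k.
$$
By (8) and $G_k\ge0$,
$$
\psi''+\frac{\nu-1}{r}\psi'\ge\{2\nu-4c(\Gamma)\}\,E\sum_kG_k\alpha_k\ge0.
$$
Thus $r^{\nu-1}\psi'(r)$ is nondecreasing. Since $E\xi=0$, we have $\psi'(0)=0$. Hence $\psi$ is nondecreasing.

The second identity in (13) allows us to subtract the constant $\psi\{r(-1/N)\}$ from $\psi$ in the first. The resulting integrand is nonnegative, because $r(\cdot)$ is increasing and $1+NX_1$ changes sign at $-1/N$. This proves (6).

### E.3. Necessity

Assume that $\nu<2c(\Gamma)$. By the definition of $c(\Gamma)$, there are a positive definite $C$, a vector $\beta\in(0,\infty)^d$ and $h\in\mathbb R^d$ such that
$$
\Lambda=\sum_kG_k(\beta)\beta_kh_k^2+\frac2\nu\sum_{k,l}G_{kl}(\beta)\beta_k\beta_lh_kh_l<0.
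$$
Take $\alpha_k=\epsilon^2\beta_kh_k^2$ and $b_k=\epsilon\beta_kh_k(1,0,\dots,0)^\top$. The corresponding affine map $a_\epsilon$ is nonnegative on the ball. Its function $\psi$ is $\psi_1(\epsilon r)$, where
$$
\psi_1(r)=EG\big[\{\beta_k(1+2rh_k\xi_1+r^2h_k^2)\}_{k=1}^d\big].
$$
Since $E\xi_1=0$ and $E\xi_1^2=1/\nu$, Taylor's theorem gives $\psi_1(r)=\psi_1(0)+\Lambda r^2+o(r^2)$ as $r\to0$. Together with $0\le G(a)\le\sum_ka_k$, this shows that $|\psi_1(r)-\psi_1(0)|/r^2$ is bounded on $(0,\infty)$.

Finally, $(1-X_1)r(X_1)^2=1+X_1$. Dominated convergence in (13) yields
$$
\epsilon^{-2}\,\Pi(G\circ a_\epsilon)(e_1)\to\Lambda\,E\{(1+NX_1)(1+X_1)\}=2\Lambda<0.
$$
So (6) fails. ∎

## F. Proof of Theorem 5

### F.1. Upper bound

Fix a positive definite $C$ and $a\in(0,\infty)^d$, and write $G=G_C$. Let $U$ and $V$ have columns $u_k$ and $v_k$. By the polar decomposition, we may apply an orthogonal map to the $u_k$ so that
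$$
R=\sum_ka_ku_kv_k^\top=UD_aV^\top
$$
is symmetric and positive definite. Put $\delta_k=v_k-u_k$.

**Differentiating the optimal rotation.** Given $h\in\mathbb R^d$, replace $a_k$ by $a_k(1+th_k)$. Then $R$ becomes $R+t\dot R$, where $\dot R=\sum_ka_kh_ku_kv_k^\top$. For small $t$, the minimizer $O(t)$ in (3) is unique and smooth. It satisfies $O(0)=I_d$, and $O(t)(R+t\dot R)$ is symmetric. The matrix $A=O'(0)$ is skew-symmetric.

Along this path, the envelope theorem gives $G_k=1-\langle O(t)u_k,v_k\rangle$. Since $\langle Au_k,u_k\rangle=0$, at $t=0$ we obtain
$$
G_k=\tfrac12\|\delta_k\|^2,\qquad-\sum_lG_{kl}a_lh_l=\langle Au_k,\delta_k\rangle. \tag{14}
$$
Write $y\wedge v=yv^\top-vy^\top$ and $B=AR+RA$. Differentiating the symmetry condition gives $B=\dot R^\top-\dot R$. Also $B=AR-(AR)^\top$. These two expressions read
$$
B=\sum_ka_kh_k\,\delta_k\wedge v_k,\qquad B=\sum_ka_k(Au_k)\wedge v_k. \tag{15}
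$$

**The extremal direction.** Let $c$ be the smallest constant in (8) at this pair $(C,a)$. We may assume that $c>1$. By (14), any row or column with $\delta_k=0$ vanishes on both sides of (8). On the remaining indices, $c$ is a generalized eigenvalue. We can therefore choose $h$ so that
$$
\langle Au_k,\delta_k\rangle=\tfrac c2h_k\|\delta_k\|^2\qquad(k=1,\dots,d), \tag{16}
$$
with these quantities not all zero. In particular $A\ne0$, and $B\ne0$ because $R$ is positive definite.

Set $z_k=ch_k\delta_k-Au_k$. Expanding the square and using (16) shows that
$$
\|z_k\|=\|Au_k\|.
$$
By (15), $(c-1)B=\sum_ka_k\,z_k\wedge v_k$. Take the Frobenius inner product with the skew-symmetric matrix $B$ and apply the Cauchy–Schwarz inequality:
$$
(c-1)\|B\|_{\rm F}^2=2\sum_ka_k\langle z_k,Bv_k\rangle\le2\|AUD_a\|_{\rm F}\|BV\|_{\rm F}. \tag{17}
$$

**Bounding the two factors.** We have $UD_a=RV^{-\top}$ and $V^\top V=\Gamma$. In an eigenbasis of $R$, with eigenvalues $r_i>0$,
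$$
\|AUD_a\|_{\rm F}^2\le\frac{\|AR\|_{\rm F}^2}{\lambda_d}=\frac1{\lambda_d}\sum_{i<j}A_{ij}^2(r_i^2+r_j^2)\le\frac1{\lambda_d}\sum_{i<j}A_{ij}^2(r_i+r_j)^2=\frac{\|B\|_{\rm F}^2}{2\lambda_d}.
$$
In an eigenbasis of $VV^\top$,
$$
\|BV\|_{\rm F}^2=\sum_{i<j}B_{ij}^2(\lambda_i+\lambda_j)\le\tfrac12(\lambda_1+\lambda_2)\|B\|_{\rm F}^2.
$$
Substitution in (17) gives $c-1\le\{(\lambda_1+\lambda_2)/\lambda_d\}^{1/2}$.

### F.2. Lower bound

Take $\gamma\in(-\rho(\Gamma),1)$ and $C$ as in Lemma 1(iii). The functions $G_C(a_1,a_2,\epsilon,\dots,\epsilon)$ satisfy (8) in $(a_1,a_2)$ with constant $c(\Gamma)$. They converge locally uniformly to $g_\gamma$ as $\epsilon\downarrow0$. A linear differential inequality passes to such a limit in the sense of distributions. Since $g_\gamma$ is smooth on $(0,\infty)^2$, it satisfies (8) pointwise.

Put $\ell=(2+2\gamma)^{1/2}$. Then
$$
g_\gamma(1+t,1-t)=2-\{\ell^2+(4-\ell^2)t^2\}^{1/2},\qquad(\partial_1g_\gamma+\partial_2g_\gamma)(1,1)=2-\ell.
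$$
Testing (8) at $(1,1)$ in the direction $(1,-1)$ gives $(4-\ell^2)/\ell\le c(\Gamma)(2-\ell)$. Hence $c(\Gamma)\ge1+2/\ell$. Letting $\gamma\downarrow-\rho(\Gamma)$ completes the proof. ∎

Corollary 1 follows by inserting these bounds into Theorem 4 and noting that $5<3+2\sqrt2<6$.

## G. Proof of Proposition 1

Fix $x\in[-1,1]^p$ and define
$$
X^x_j=X_j+\tfrac32x_j(1-X_j^2).
$$
Then $EX^x=x$ and $X^x\in[-5/3,5/3]^p$. Here $w(x,X)=1+3x^\top X$, and integration by parts gives $2E(X_jf)=E\{(1-X_j^2)\partial_jf\}$ for Lipschitz $f$. For convex $f$ on $\mathbb R^p$, it follows that
$$
\Pi f(x)=E\{f(X)+\nabla f(X)^\top(X^x-X)\}\le Ef(X^x). \tag{18}
$$
This replaces the signed weights by a probability law. The remaining step is a matrix form of the variance inequality of Chewi et al. (2020).

Put $L=\bar T(x)\Gamma^{1/2}$, $S_x=LL^\top$ and $A(x')=T(x',\omega)\bar T(x)^{-1}$. By the commutation assumption, $A$ is symmetric, and $A\succeq\theta I_d$ on the enlarged cube, where $\theta=m/M$. Moreover, $EA(X^x)=EA(x)=I_d$.

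The function $f_S(x')=\|S^{1/2}A(x')L\|_*$ is convex. For $S=S_x$, it equals the affine function $\operatorname{tr}\{A(x')S_x\}$ on the cube. Hence (1) and (18) give
$$
F(x,S)-F(x,S_x)=\operatorname{tr}(S+S_x)-2E_\omega\Pi f_S(x)\ge\operatorname{tr}(S+S_x)-2Ef_S(X^x).
$$
For $H\succeq0$,
$$
2\|S^{1/2}HL\|_*\le2\|S^{1/2}H^{1/2}\|_{\rm F}\|H^{1/2}L\|_{\rm F}\le\operatorname{tr}\{H(S+S_x)\}.
$$
Apply this with $H=A(X^x)-\theta I_d$ and use the triangle inequality:
$$
2Ef_S(X^x)\le2\theta\|S^{1/2}L\|_*+(1-\theta)\operatorname{tr}(S+S_x).
$$
Thus $F(x,S)-F(x,S_x)\ge\theta W^2(S,S_x)$. The same calculation with $x$ in place of $X^x$ applies to the conditional objective and shows that $S_x=Q^*(x)$. ∎

## H. Technical lemma

**Lemma 2.** *Let $Z$ be a bounded random vector with mean zero and identity covariance. Let $K$ be the convex hull of its support and $K^\circ=\{\eta:\eta^\top z\le1\text{ for all }z\in K\}$.*

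*(i) There are $y\in K$ and $\eta\in K^\circ$ with $\eta^\top y=1$ and*
$$
E\{(1+y^\top Z)(1-\eta^\top Z)^2\}\ge\|\eta\|^2-1.
$$

*(ii) For every $r\in(0,1)$ there are $z\in K$ and $\zeta\in rK^\circ$ such that $b=1-\zeta^\top Z$ satisfies*
$$
E(z^\top Z/b)\ge rE(1/b).
$$

*Proof.* Both $K$ and $K^\circ$ are compact convex sets with the origin in their interiors, and $K^{\circ\circ}=K$.

**Part (i).** When $\eta^\top y=1$, the left side equals $\|\eta\|^2-1+E\{(y^\top Z)(\eta^\top Z)^2\}$. If all third moments of $Z$ vanish, any such pair will do.

Otherwise, let $\eta$ maximize $E(\eta^\top Z)^3$ over $K^\circ$. The maximum $\kappa$ is positive. Put $y=E\{Z(\eta^\top Z)^2\}/\kappa$, so that $\eta^\top y=1$. The first-order condition gives $y^\top\eta'\le1$ for all $\eta'\in K^\circ$, so $y\in K$. The third-moment term equals $\kappa\|y\|^2\ge0$.

**Part (ii).** On $\Omega=\{\zeta\in rK^\circ:\|\zeta\|<1\}$, define
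$$
\Psi(\zeta)=-E\log(1-\zeta^\top Z)+\tfrac12\log(1-\|\zeta\|^2).
$$
The first term is bounded, and the second tends to $-\infty$ as $\|\zeta\|\to1$. Thus $\Psi$ attains its maximum. We show that some maximizer lies on the boundary of $rK^\circ$.

Suppose that $s_0e$ is an interior maximizer, where $\|e\|=1$ and $0\le s_0<1$. If $s_0=0$, choose $e$ with $E(e^\top Z)^3\ge0$. Define
$$
\Delta f=Ef(e^\top Z)-\tfrac12\{f(1)+f(-1)\},\qquad f_s(u)=(1-su)^{-1}.
$$
The functional $\Delta$ annihilates polynomials of degree at most two. Direct differentiation gives $s\,\partial_s\Psi(se)=\Delta f_s$.

For $s>s_0$ with $se\in\Omega$, let
$$
f(u)=\frac{(u^2-1)^2}{(1-su)(1-s_0u)}.
$$
Then $\Delta f\ge0$. Expand $f$ in partial fractions, in which $f_s$ has coefficient $\kappa_s=(s^{-2}-1)^2/(1-s_0/s)>0$.

- If $s_0>0$, then $f-\kappa_sf_s$ is a quadratic plus a multiple of $f_{s_0}$. Stationarity gives $\Delta f_{s_0}=0$.
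- If $s_0=0$, then $f-\kappa_sf_s$ is a quadratic minus $u^3/s$. The choice of $e$ gives $\Delta(u^3)\ge0$.

In both cases $\Delta f_s\ge0$. So $\Psi(se)$ is nondecreasing for $s\ge s_0$ while $se\in\Omega$. The ray therefore cannot approach the unit sphere within $\Omega$. It reaches the boundary of $rK^\circ$ at a maximizer $\zeta$ with $\|\zeta\|<1$.

At this point, $\nabla\Psi(\zeta)$ belongs to the normal cone of $rK^\circ$. Thus $\nabla\Psi(\zeta)=\tau z$ for some $\tau\ge0$ and $z\in K$ with $z^\top\zeta=r$. Since $\nabla\Psi(\zeta)=E(Z/b)-\zeta/(1-\|\zeta\|^2)$,
$$
(I-\zeta\zeta^\top)\nabla\Psi(\zeta)=E(Z/b)-\zeta E(1/b).
$$
Taking the inner product with $z$ gives
$$
E(z^\top Z/b)-rE(1/b)=\tau\,z^\top(I-\zeta\zeta^\top)z\ge0.\qquad∎
$$
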